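# Dimension-Free Superlinear Local Convergence of the Gauss-Newton-Secant and Gauss-Newton Methods for Two-Slope Regression with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Gauss-Newton-Secant method, with row-wise divided differences, and the Gauss-Newton method for fitting $g(Ax)\approx y$. Here $A$ is an $m\times p$ matrix and $g(t)=\max\{t,st\}$, $-1\le s<1$, which covers real phase retrieval and ReLU regression. Every residual has its own kink. Let $A$ be standard Gaussian and $m\ge\delta p$, where $\delta>2$, or $\delta>1$ if $s>0$. We prove that for large $m$, with any prescribed probability below one, both methods converge superlinearly on exact data, with a radius and a rate independent of $m$ and $p$. They terminate after $O(\ln\ln m)$ iterations, all of which use the same data. For small noise, the same rates hold down to the noise level. The threshold $m=2p$ is sharp for $s\le0$. The Gauss-Newton rate has order $4/3$, and this exponent cannot be increased in the underlying one-step estimate.

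**Keywords:** nonlinear least squares problem; divided differences; nondifferentiable operator; radius of convergence; phase retrieval; ReLU regression

**MSC:** 65H10; 65K10; 49M15; 60B20

## 1. Introduction

Fitting a model with kinks to data leads to the least squares problem

$$\min_{x\in\mathbb R^p}\ \tfrac12\|F(x)+G(x)\|^2,\tag{1}$$

where $F,G:\mathbb R^p\to\mathbb R^m$, $F$ is smooth and $G$ is only continuous. The Gauss-Newton-Secant method for (1) is

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^T\big(F(x_n)+G(x_n)\big),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}),\tag{2}$$

where the divided difference satisfies $G(x,x')(x-x')=G(x)-G(x')$. It extends a method of Cătinaş [1] for equations. Argyros, Shakhno and Shunkin [2] proved its local convergence, with order $(1+\sqrt5)/2$ for zero residual, and enlarged its convergence ball by means of center-Lipschitz conditions. Their test problems contain a few absolute values.

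In regression, each observation contributes a kink. With $m$ proportional to $p$ and Gaussian data, the nearest kink is at distance $O(m^{-3/2})$ from the solution, and the radius given by [2] is no larger in order (Remark 2). The theories of semismooth Newton and secant methods [3,4] give rates for a fixed problem, without uniformity in its size. The mesh-independence theory of [5] is uniform, but it relies on a smoothing property that regression problems lack. We ask whether (2) is fast on a ball that does not shrink as the problem grows.

For the Gauss-Newton method, this question also arises in statistics, where the method is called alternating minimization. Ghosh and Ramchandran [6] and Chandrasekher, Pananjady and Thrampoulidis [7] obtained superlinear convergence, of order $3/2$, for mixed linear regression and real phase retrieval. They assume a fresh sample at every iteration. On a single sample, the rates known to us for this method are linear [8,9], as is the rate for gradient descent in ReLU regression [10]. Quadratic convergence on a single sample is known for a different algorithm, the prox-linear method for squared measurements, whose subproblems are nonsmooth [11].

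We consider the residual $g(Ax)-y$, where $g$ has two linear pieces, and prove the following.

1. Under three deterministic conditions on the data and one scalar inequality, both methods have a radius and a superlinear rate independent of $m$ and $p$. The rate holds down to the noise level, and exact data are fitted in $O(\ln\ln m)$ steps (Theorems 1 and 2).
2. Large Gaussian problems satisfy these hypotheses, with any prescribed probability below one, if $m/p$ stays above $2$. If $g$ is strictly increasing, it suffices that $m/p$ stays above $1$ (Theorem 3). No fresh samples are needed.
3. For Gaussian problems whose $g$ is not strictly increasing, the ratio $2$ is sharp (Theorem 4).
4. The exponent $4/3$ in our one-step estimate for the Gauss-Newton method is sharp for Gaussian problems with $m$ proportional to $p$ (Theorem 5).

The obstacle is that a row on the wrong side of its kink influences its own next value with a weight of order $p/m$. This weight does not decrease along the iteration, so norm estimates give only a linear rate. We show that this influence is an explicit scalar iteration that terminates in a bounded number of steps, while the interaction between different wrong rows tends to zero. The reduction to a scalar problem adapts the leave-one-out idea of El Karoui et al. [12] to all small sets of rows at once. The counting of rows near a kink parallels [5], and the analysis of the scalar secant iteration builds on the sign-pattern argument of Potra, Qi and Sun [4].

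Section 2 describes the problem. Sections 3 and 4 analyze the two methods. Section 5 treats Gaussian data and sharpness, and Section 6 concludes.

## 2. Description of the Problem

Fix $s\in[-1,1)$ and put $g(t)=\max\{t,st\}$, with the convention $g'(0)=1$. Up to scaling and sign changes, this is the general continuous function with two linear pieces meeting at the origin. The values $s=-1$, $s=0$ and $0<s<1$ give the absolute value, the ReLU and the leaky ReLU. Scalar functions act on vectors componentwise, and norms are Euclidean or spectral.

Let $A$ have rows $a_1^T,\dots,a_m^T$, where $m\ge3$, and let

$$y=g(Ax^*)+\nu,\qquad \|x^*\|=1,\qquad \eta=\|\nu\|/\sqrt m.\tag{3}$$

The noise $\nu$ is arbitrary, and the normalization of $x^*$ only fixes the scale. We consider (1) with

$$F(x)=\tfrac{1+s}2Ax-y,\qquad G(x)=\tfrac{1-s}2|Ax|,\qquad R(x):=F(x)+G(x)=g(Ax)-y.\tag{4}$$

Write $g[v,v']=(g(v)-g(v'))/(v-v')$ and $g[v,v]=g'(v)$. These numbers lie in $[s,1]$. With the divided difference of $G$ taken row by row, method (2) becomes

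$$x_{n+1}=x_n-(A^TD_n^2A)^{-1}A^TD_nR(x_n),\qquad D_n=\operatorname{diag}\big(g[a_i^Tx_n,a_i^Tx_{n-1}]\big).\tag{5}$$

The Gauss-Newton method is

$$x_{n+1}=x_n-(A^TD_n^2A)^{-1}A^TD_nR(x_n),\qquad D_n=\operatorname{diag}\big(g'(a_i^Tx_n)\big).\tag{6}$$

For $s=-1$, method (6) alternates between estimating the signs of $Ax^*$ and solving a linear least squares problem.

Throughout, we use the notation

$$z=Ax^*,\quad D_*=\operatorname{diag}(g'(z_i)),\quad e_n=x_n-x^*,\quad u^n=Ae_n,\quad v^n=Ax_n.$$

A subscript $T\subset\{1,\dots,m\}$ selects rows, except in

$$M_T=\sum_{i\notin T}g'(z_i)^2a_ia_i^T.$$

The set of *wrong rows* at $x$ and its weight are

$$W(x)=\{i:\ g'(a_i^Tx)\ne g'(z_i)\},\qquad \mu(x)=\|z_{W(x)}\|/\sqrt m.$$

Finally, let

$$\omega(t)=\sqrt{t\ln(e/t)},\qquad \Omega(t)=t^{4/3}\sqrt{\ln(e/t)},\qquad\omega(0)=\Omega(0)=0.$$

Both functions increase on $[0,1]$ and are at most $1$ there.

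## 3. Local Convergence Analysis of Method (5)

We begin with the conditions that replace the Lipschitz conditions of [2]. Let $\Lambda\ge2$ and $\bar\beta>0$.

**Definition 1.** The pair $(A,x^*)$ satisfies the *rank condition* if $\|A\|^2\le\Lambda m$ and $M_T\succeq(m/\Lambda)I$ whenever $|T|\le m/\Lambda$.

**Definition 2.** It satisfies the *incoherence condition* if there is $\beta\in[0,\bar\beta]$ such that

$$\|A_TM_T^{-1}A_T^T-\beta I\|\le\Lambda\,\omega(|T|/m)\qquad\text{whenever }1\le|T|\le m/\Lambda.\tag{7}$$

**Definition 3.** It satisfies the *margin condition* if $\#\{i:|z_i|\le\tau\}\le\Lambda m\tau$ for all $\tau\ge0$.

A pair satisfying all three conditions is called *regular*. In Sections 3 and 4, the positive constants $c,C,\rho$ depend only on $s,\Lambda,\bar\beta$, and $c,C$ may change from line to line.

**Theorem 1.** *Let $(A,x^*)$ be regular and suppose that*

$$1+s\bar\beta>0.\tag{8}$$

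*There are constants $\rho,C$ and an integer $\ell$, the latter depending only on $s$ and $\bar\beta$, with the following property. If $\eta\le\rho$ and $\|e_{-1}\|,\|e_0\|\le\rho$, then method (5) is well defined. With $E_n=\max\{\|e_n\|,\|e_{n-1}\|\}$, we have for all $n\ge0$*

$$E_{n+\ell}\le C\big(\Omega(E_n)+\eta\big),\tag{9}$$

$$\|x_n-x^*\|\le C\Big(\exp\big(-(4/3)^{\lfloor n/\ell\rfloor}\big)+\eta\Big).\tag{10}$$

*If $\eta=0$, then $x_n=x^*$ for all $n\ge\ell\log_{4/3}\ln m+C$.*

The proof uses four lemmas. The first counts the wrong rows.

**Lemma 1.** *For a regular pair, every set $T$ and every $x$,*

$$|T|/m\le(\Lambda+1)\big(\|z_T\|/\sqrt m\big)^{2/3},\qquad \mu(x)\le\sqrt\Lambda\,\|x-x^*\|.$$

*In particular, $W(x)=\emptyset$ if $\mu(x)<((\Lambda+1)m)^{-3/2}$.*

**Proof.** The margin condition gives $z_i\neq0$ for all $i$, and $|T|\le\Lambda m\tau+\|z_T\|^2/\tau^2$ for $\tau>0$. Take $\tau=(\|z_T\|/\sqrt m)^{2/3}$. The second inequality holds because $|z_i|\le|a_i^T(x-x^*)|$ on a wrong row. □

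The second lemma separates a step into scalar equations.

**Lemma 2.** *Let the pair be regular and $|T|\le m/\Lambda$. Let $D=\operatorname{diag}(d_i)$ with $d_i\in[s,1]$, let $w\in\mathbb R^m$, and suppose that $D=D_*$ and $w=0$ outside $T$. Then*

$$A^TD^2Ae=A^TD(w+\nu)\tag{11}$$

*has a unique solution, and*

$$\|e\|\le\sqrt{\Lambda/m}\,(\|w\|+\|\nu\|).\tag{12}$$

*Put $u=Ae$ and $f=(Dw-D^2u)_T$. Then $\|f\|\le2\|w\|+\|\nu\|$ and*

$$u_T=A_TM_T^{-1}A_T^Tf+A_TM_T^{-1}A^TD\nu.\tag{13}$$

*Moreover, for $i\in T$,*

$$(1+\beta d_i^2)u_i=\beta d_iw_i+\xi_i,\qquad\text{where }\ \|\xi\|\le2\Lambda\,\omega(|T|/m)\|w\|+2\Lambda^2\|\nu\|.\tag{14}$$

**Proof.** We have $A^TD^2A\succeq M_T\succeq(m/\Lambda)I$. The vector $Du$ is the orthogonal projection of $w+\nu$ onto the range of $DA$, so $\|Du\|\le\|w\|+\|\nu\|$. This gives (12) and the bound on $f$.

Moving the rows in $T$ to the right side of (11) gives $M_Te=A_T^Tf+A^TD\nu$, and hence (13). Now put $\xi=u_T-\beta f$, and use (7) together with $\|A_TM_T^{-1}A^TD\|\le\Lambda^2$. □

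To apply this lemma to a step of (5) or (6), let

$$c^n=g(v^n)-D_nv^n,\qquad w^n=g(z)-D_nz-c^n.$$

Thus $w^n$ is the error at $z$ of the linear model of $g$. Since

$$R(x_n)+D_nA(x_{n+1}-x_n)=D_nu^{n+1}-w^n-\nu,$$

the error $e_{n+1}$ solves (11) with $D=D_n$ and $w=w^n$. We have $|w_i^n|\le2|u_i^n|$. For method (5), $D_n=D_*$ and $w^n=0$ outside $W(x_n)\cup W(x_{n-1})$. For method (6), the same holds outside $W(x_n)$.

Using $g(z_i)=g'(z_i)z_i$, we can rewrite (14), with $d_i^n$ the entries of $D_n$, as

$$\big(1+\beta(d_i^n)^2\big)v_i^{n+1}=\big(1+\beta d_i^ng'(z_i)\big)z_i-\beta d_i^nc_i^n+\xi_i^n.\tag{15}$$

Under (8), the number $b=\min\{1,1+s\bar\beta\}$ is positive, and

$$1+\beta dd'\ge b\qquad\text{for all }d,d'\in[s,1].\tag{16}$$

The third lemma shows that the scalar iteration (15) forgets its initial values in a bounded number of steps.

**Lemma 3.** *Assume (8). There are $L$ and $C$, depending only on $s$ and $\bar\beta$, with the following property. Let $\beta\in[0,\bar\beta]$, and let real numbers $z$, $v_k$, $\xi_k$ satisfy*

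$$(1+\beta d_k^2)v_{k+1}=(1+\beta d_kg'(z))z-\beta d_kc_k+\xi_k,\qquad0\le k<L,$$

*where $d_k=g[v_k,v_{k-1}]$ and $c_k=g(v_k)-d_kv_k$. Then $|v_L-z|\le C\max_k|\xi_k|$, whatever $v_{-1}$ and $v_0$ are.*

**Proof.** *The homogeneous iteration.* Define

$$\varphi(v,v')=-\frac{\beta dc}{1+\beta d^2},\qquad d=g[v,v'],\quad c=g(v)-dv.$$

If $vv'\ge0$, then $c=0$ and $\varphi=0$. Otherwise $\{v,v'\}=\{P,-Q\}$ with $P,Q>0$, and

$$d=\frac{P+sQ}{P+Q},\qquad c=(1-d)P=(d-s)Q>0.$$

Therefore

$$\varphi=-Q\Big(1-\frac{1+\beta ds}{1+\beta d^2}\Big)=P\Big(1-\frac{1+\beta d}{1+\beta d^2}\Big).$$

By (16), $\varphi\in(-Q,0]$ if $d\ge0$, and $\varphi\in[0,P)$ if $d\le0$. The sign of $d$ is that of $g(P)-g(-Q)$. Hence *$\varphi(v,v')$ lies between $0$ and the argument at which $g$ is smaller*, and it vanishes if the two values of $g$ are equal.

On the two quadrants $vv'<0$, the function $\varphi$ is $P+Q$ times a smooth function of $P/(P+Q)\in[0,1]$ that vanishes at both endpoints. So $\varphi$ is Lipschitz on $\mathbb R^2$, uniformly in $\beta\le\bar\beta$.

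Every sequence $\bar v_{k+1}=\varphi(\bar v_k,\bar v_{k-1})$ has $\bar v_3=0$. Indeed, after a zero term all terms vanish, so suppose $\bar v_1\ne0$. Then $\bar v_0\bar v_{-1}<0$, and there are two cases.

- If $g(\bar v_0)<g(\bar v_{-1})$, then $\bar v_1$ has the sign of $\bar v_0$, so $\bar v_2=0$.
- If $g(\bar v_0)>g(\bar v_{-1})$, then $g(\bar v_0)>0$ and $\bar v_1$ lies between $0$ and $\bar v_{-1}$. Hence $g(\bar v_1)<g(\bar v_0)$, and the first case applies one step later.

*The perturbed iteration.* Let $\bar\xi=\max_k|\xi_k|$. We have

$$v_{k+1}=\varphi(v_k,v_{k-1})+\psi_k,\qquad \psi_k=\frac{(1+\beta d_kg'(z))z+\xi_k}{1+\beta d_k^2},$$

with $|\psi_k|\le(1+\bar\beta)|z|+\bar\xi$. Compare the three steps preceding $v_k$ with the homogeneous iteration from the same two values. Since $\varphi$ is Lipschitz,

$$|v_k|\le C_1(|z|+\bar\xi),\qquad 3\le k\le L,$$

where $C_1$ does not depend on $L$. If $\bar\xi\ge b|z|/2$, this proves the lemma.

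Otherwise, (16) gives $\operatorname{sign}(z)\psi_k\ge\kappa|z|$, where $\kappa=b/(2+2\bar\beta)$. Put $q_k=-\operatorname{sign}(z)v_k$ and $Y_k=\max\{0,q_k,q_{k-1}\}$. Since $\varphi$ lies between $0$ and one of its arguments,

$$q_{k+1}\le Y_k-\kappa|z|.$$

Thus $Y_{k+1}\le Y_k$ and $Y_{k+2}\le\max\{0,Y_k-\kappa|z|\}$. As $Y_4\le2C_1|z|$, we obtain $Y_{k_0}=0$ for $k_0=4+2\lceil2C_1/\kappa\rceil$.

The next two terms $v_{k_0+1}$ and $v_{k_0+2}$ then have strictly the sign of $z$. So $d_{k_0+2}=g'(z)$ and $c_{k_0+2}=0$, which gives $|v_{k_0+3}-z|\le\bar\xi$. Take $L=k_0+3$. □

**Lemma 4.** *Let $C_0\ge1$ and $0<\bar r\le1$. There is $\rho_0>0$ with the following property. Suppose that $r_0,\eta\le\rho_0$ and that $0\le r_{j+1}\le C_0(\Omega(r_j)+\eta)$ whenever $0\le r_j\le\bar r$. Then $r_j\le\bar r$ and $r_j\le\exp(-(4/3)^j)+2C_0\eta$ for all $j$.*

**Proof.** Let $\lambda_j=\exp(-(4/3)^j-3j-K)$. For large $K$ we have $2\lambda_0\le\bar r$ and, for all $j$,

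$$C_0\Omega(2\lambda_j)/\lambda_{j+1}\le3C_0e^{3-j-K/3}\sqrt{(K+5)e^j}\le1.$$

Choose $\rho_0\le\lambda_0$ so that $4C_0\eta\le\bar r$ and $\Omega(4C_0\eta)\le\eta$ for all $\eta\le\rho_0$. If $r_j\le\lambda_j+2C_0\eta$, then $r_j\le\bar r$ and $\Omega(r_j)\le\Omega(2\lambda_j)+\Omega(4C_0\eta)$. Hence $r_{j+1}\le\lambda_{j+1}+2C_0\eta$, and induction completes the proof. □

**Proof of Theorem 1.** Put $\ell=L+2$, and suppose that $E_n$ and $\eta$ are below a sufficiently small constant. By Lemma 1 and (12), the next $\ell$ steps are well defined and

$$\|e_{n+j}\|\le C(E_n+\eta),\qquad-1\le j\le\ell.\tag{17}$$

Let $T=\bigcup_{j=-1}^{L+1}W(x_{n+j})$. By Lemma 1,

$$|T|/m\le C(E_n+\eta)^{2/3}\le1/\Lambda.$$

Lemma 2 therefore applies, with this one set $T$, to each of the steps $n,\dots,n+L+1$. By (14) and (17),

$$\frac{\|\xi^{n+j}\|}{\sqrt m}\le C\big(\Omega(E_n+\eta)+\eta\big)\le C\big(\Omega(E_n)+\eta\big),\qquad0\le j\le L.$$

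For each $i\in T$, equation (15) is the recursion of Lemma 3. Apply that lemma starting at step $n$, and again starting at step $n+1$. Summing the squares over $i\in T$, we get

$$\|u_T^{n+j}\|\le C\sum_{k=0}^L\|\xi^{n+k}\|\le C\sqrt m\,\big(\Omega(E_n)+\eta\big),\qquad j=L,\ L+1.$$

The vector $w^{n+j}$ is supported in $T$, so $\|w^{n+j}\|\le2\|u_T^{n+j}\|$. Now (12) bounds $e_{n+L+1}$ and $e_{n+L+2}$, and proves (9) at the index $n$.

Apply Lemma 4 to $r_j=E_{j\ell}$, with $\bar r$ so small that (17) keeps the intermediate iterates in the range just considered. Then all steps are well defined, and (9) and (10) hold.

Finally, let $\eta=0$. Once $E_n<cm^{-3/2}$, Lemma 1 gives $w^n=0$, and so $x_k=x^*$ for all $k>n$. By (10), this happens within the stated number of steps. □

A nonlinear smooth part can be allowed under a center-Lipschitz condition of the kind used in [2].

**Corollary 1.** *Under the hypotheses of Theorem 1, replace $F$ by $F+\Phi$, where $\Phi$ is continuously differentiable, $\Phi(x^*)=0$ and $\|\Phi'(x)\|\le\Lambda\sqrt m\,\|x-x^*\|$. Then method (2), with $A_n=D_nA+\Phi'(x_n)$, satisfies (9) and (10), possibly with different $\rho$ and $C$.*

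**Proof.** Put $P=\Phi'(x_n)$ and $\nu'=\nu+Pe_n-\Phi(x_n)$. For small $E_n$, the least singular value of $A_n$ is at least $\frac12\sqrt{m/\Lambda}$. The step minimizes the norm of $r=A_ne_{n+1}-w^n-\nu'$. Hence $\|e_{n+1}\|$ and $\|r\|/\sqrt m$ are at most $C(\|e_n\|+\eta)$, which gives (17).

The normal equation $A_n^Tr=0$ is (11) with $\nu$ replaced by

$$\nu_n=\nu'-Pe_{n+1}-D_nA(A^TD_n^2A)^{-1}P^Tr,\qquad\|\nu_n\|\le C\sqrt m\,(\eta+\|e_n\|^2).$$

The proof of (9) uses only the norm of the noise at each step. Since $t^2\le\Omega(t)$, it applies as before, and (10) follows from Lemma 4. □

## 4. Local Convergence Analysis of Method (6)

For the Gauss-Newton method the intercepts $c^n$ vanish, and a single step replaces Lemma 3. Write $\mu_n=\mu(x_n)$.

**Theorem 2.** *Let $(A,x^*)$ be regular and assume (8). There are $\rho$ and $C$ such that, if $\eta\le\rho$ and $\|e_0\|\le\rho$, then method (6) is well defined and, for all $n\ge0$,*

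$$\mu_{n+1}\le C\big(\Omega(\mu_n)+\eta\big),\tag{18}$$

$$\|x_{n+1}-x^*\|\le C\big(\exp(-(4/3)^n)+\eta\big).\tag{19}$$

*If $\eta=0$, then $x_n=x^*$ for all $n\ge\log_{4/3}\ln m+C$.*

**Proof.** Suppose that $\mu_n$ and $\eta$ are small. Here $w^n=(D_*-D_n)z$, so $\|w^n\|\le2\sqrt m\,\mu_n$. By (12) and Lemma 1, the step is well defined and

$$\|e_{n+1}\|+\mu_{n+1}\le C(\mu_n+\eta).\tag{20}$$

Thus $T=W(x_n)\cup W(x_{n+1})$ satisfies $|T|/m\le C(\mu_n+\eta)^{2/3}\le1/\Lambda$.

If $i\in W(x_{n+1})$, then $v_i^{n+1}z_i\le0$. Since $c_i^n=0$, relations (15) and (16) give $b|z_i|\le|\xi_i^n|$. Hence, by (14),

$$\mu_{n+1}\le\frac{\|\xi^n\|}{b\sqrt m}\le C\omega(|T|/m)\,\mu_n+C\eta\le C\big(\Omega(\mu_n)+\eta\big).$$

Since $\mu_0\le\sqrt\Lambda\rho$, Lemma 4 applies to $r_n=\mu_n$. Together with (20), it gives (19). If $\eta=0$ and $\mu_n<((\Lambda+1)m)^{-3/2}$, then $W(x_n)=\emptyset$ and $x_{n+1}=x^*$. □

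## 5. Gaussian Data

In this section, $x^*$ is fixed and the entries of $A$ are independent standard normal variables. Put

$$\delta_*=\begin{cases}2,&s\le0,\\1,&s>0,\end{cases}\qquad\Psi(\beta)=\frac12\Big(\frac{\beta}{1+\beta}+\frac{s^2\beta}{1+s^2\beta}\Big).$$

**Theorem 3.** *Let $\delta>\delta_*$ and $0<\varepsilon<1$. If $m\ge\delta p$ and $m$ is sufficiently large, then with probability at least $1-\varepsilon$ the conclusions of Theorems 1 and 2 hold simultaneously for all starting points within $\rho$ of $x^*$ and all noise vectors with $\eta\le\rho$. The integer $\ell$ depends only on $s,\delta$. The constants $\rho,C$ and the lower bound on $m$ depend only on $s,\delta,\varepsilon$.*

We use three standard facts.

- **(F1)** For a $k\times p$ standard Gaussian matrix with $k\ge p$, all singular values lie in $[\sqrt k-\sqrt p-\tau,\ \sqrt k+\sqrt p+\tau]$ with probability at least $1-2e^{-\tau^2/2}$ [13].
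- **(F2)** If $B\succeq0$ and $\zeta$ is a standard Gaussian vector, then $|\zeta^TB\zeta-\operatorname{tr}B|\le2\|B\|_F\sqrt\tau+2\|B\|\tau$ with probability at least $1-2e^{-\tau}$ [14].
- **(F3)** The empirical distribution function of independent uniform variables on $[0,1]$ is at most $\Lambda t$ for all $t\in[0,1]$ with probability $1-1/\Lambda$ [15].

**Lemma 5.** *Let $\delta>1$ if $s\ne0$, and $\delta>2$ if $s=0$. There are $\bar\beta(s,\delta)$ and $\Lambda(s,\delta,\varepsilon)$ such that, for large $m\ge\delta p$, with probability at least $1-\varepsilon$ the pair $(A,x^*)$ is regular and $|\Psi(\beta)-p/m|\le m^{-1/3}$.*

**Proof.** *Rank condition.* Let $J$ be the set of all rows if $s\neq0$, and $J=\{i:z_i>0\}$ if $s=0$. In the latter case, replace $a_i$ by $\epsilon_i\operatorname{sign}(z_i)a_i$, where the $\epsilon_i$ are independent random signs. This leaves $a_ia_i^T$ unchanged, and the new vectors are standard Gaussian and independent of $J$.

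With probability tending to one, the proportion of positive $z_i$ is within $m^{-2/5}$ of $1/2$. In both cases there is then $c>0$ such that

$$\sqrt{|J|-t_0m}-\sqrt p\ge2c\sqrt m$$

for all small $t_0>0$. There are at most $\exp(m\,\omega(t_0)^2)$ sets of size $\lfloor t_0m\rfloor$. Choose $t_0$ with $\omega(t_0)^2\le c^2/4$, and apply (F1) with $\tau=c\sqrt m$ to the rows in $J\setminus T$ for all these sets $T$. Apply (F1) also to $A$. The rank condition follows, with a constant $\Lambda_0(s,\delta)$ and with probability tending to one.

*Incoherence condition.* Fix $T$ with $|T|=k\le m/\Lambda_0$. Condition on the rows outside $T$, and suppose that $M_T\succeq(m/\Lambda_0)I$. Then $\|M_T^{-1}\|\le\Lambda_0/m$ and $\|M_T^{-1}\|_F\le\Lambda_0/\sqrt m$.

For a unit vector $q\in\mathbb R^k$, the vector $A_T^Tq$ is standard Gaussian and independent of $M_T$. Apply (F2) with $\tau=5k\ln(em/k)$ at each point of a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence

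$$\|A_TM_T^{-1}A_T^T-(\operatorname{tr}M_T^{-1})I\|\le C\omega(k/m).$$

The probability that this fails for some $T$ while the rank condition holds is at most

$$\sum_{k=1}^m2\cdot9^k(em/k)^{-4k}\le2\sum_{k=1}^m(em/k)^{-k}\to0.$$

Put $\beta=\operatorname{tr}M_\emptyset^{-1}\le\Lambda_0$. The matrix $M_T^{-1}-M_\emptyset^{-1}$ is positive semidefinite, with rank at most $k$ and norm at most $\Lambda_0/m$. So $|\operatorname{tr}M_T^{-1}-\beta|\le\Lambda_0k/m$, and (7) follows with $\bar\beta=\Lambda_0$.

*The value of $\beta$.* Let $B_i=a_i^TM_{\{i\}}^{-1}a_i$, so that $B_i=\beta+O(\omega(1/m))$ by (7). The Sherman–Morrison formula gives

$$p=\sum_ig'(z_i)^2a_i^TM_\emptyset^{-1}a_i=\sum_i\frac{g'(z_i)^2B_i}{1+g'(z_i)^2B_i}=m\Psi(\beta)+O(m^{3/5}).$$

*Margin condition.* We have $\mathbb P(|z_i|\le\tau)\le\tau$, so (F3) gives this condition with probability at least $1-1/\Lambda$. Enlarging $\Lambda$ preserves the other two conditions, and we take $\Lambda\ge2/\varepsilon$. □

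**Proof of Theorem 3.** By Lemma 5, it remains to check (8), which is automatic for $s\ge0$. For $s<0$, the function $\Psi$ is strictly increasing and

$$\Psi(1/|s|)=\frac12\Big(\frac1{1+|s|}+\frac{|s|}{1+|s|}\Big)=\frac12.\tag{21}$$

Define $\bar\beta$ by $\Psi(\bar\beta)=\frac12(\frac1\delta+\frac12)$. As $\delta>2$, we get $\beta\le\bar\beta<1/|s|$ for large $m$. □

**Remark 1.** Let $s>-1$ and $\eta=0$. The vector $x_0=2A^Ty/((1+s)m)$ has mean $x^*$, and $\mathbb E\|x_0-x^*\|^2\le4(p+2)/((1+s)^2m)$. Theorem 3 allows the starting point to depend on the data. So if $m\ge C(s,\varepsilon)p$, both methods, started from $x_{-1}=x_0$, recover $x^*$ in $O(\ln\ln m)$ steps with probability at least $1-2\varepsilon$.

Identity (21) shows that (8) changes sign at the same ratio $m/p=2$ for every $s<0$. Below this ratio the convergence ball collapses.

**Theorem 4.** *Let $\eta=0$, $s\le0$ and $m/p\to\delta\in(1,2)$.*

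*(a) If $s=0$, then with probability tending to one, $x^*$ is not an isolated zero of $R$.*

*(b) If $s<0$, then for every $\varepsilon>0$ there is $C$ such that, for large $m$, the following holds with probability at least $1-\varepsilon$. Problem (1) has a strict local minimizer $\bar x$ with $R(\bar x)\ne0$ and $\|\bar x-x^*\|\le Cm^{-3/2}$. It is a fixed point of both (5) and (6).*

**Proof.** (a) With probability tending to one, fewer than $p$ of the $z_i$ are positive. A small displacement orthogonal to the corresponding rows does not change $R$.

(b) By Lemma 5 and (21), we may assume that the pair is regular and that $1+s\beta\le-c<0$. Let $i$ minimize $|z_i|$. Then $|z_i|\le C/m$ outside an event of arbitrarily small probability.

Obtain $D$ from $D_*$ by replacing its $i$th entry with the other slope of $g$. Let $e$ solve (11) with $w=(D_*-D)z$, and put $\bar x=x^*+e$. This point minimizes $\|DAx-y\|$, and (12) gives $\|e\|\le Cm^{-3/2}$.

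For any $j\ne i$, apply (14) with $T=\{i,j\}$. Then $\|\xi\|\le4\Lambda\omega(2/m)|z_i|=o(|z_i|)$, uniformly in $j$, and

$$(1+\beta d_i^2)\,a_i^T\bar x=(1+s\beta)z_i+\xi_i,\qquad|a_j^Te|\le|\xi_j|<|z_j|.$$

Thus $A\bar x$ has no zero entry, and $W(\bar x)=\{i\}$. Near $\bar x$ we therefore have $R(x)=DAx-y$, where $DA$ has full column rank. So $\bar x$ is a strict local minimizer and a fixed point of both methods. If $R(\bar x)$ vanished, the rows $j\ne i$ would give $M_{\{i\}}e=0$, which is impossible because $e\ne0$. □

**Remark 2.** For $m/p\to\delta\in(\delta_*,\infty)$, the radius $r_*$ of [2, Theorem 1] for method (5) is $O(m^{-3/2})$ in probability. Indeed, let $i$ minimize $|z_i|$. The corresponding kink is at distance $\varrho=|z_i|/\|a_i\|$ from $x^*$, and $\varrho$ is of order $m^{-3/2}$. If $r_*\ge2\varrho$, the center-Lipschitz constant of the divided difference satisfies $M_0\ge(1-s)\|a_i\|/(4\varrho)$. In the notation of [2], we also have $4B\alpha M_0r_*\le1$ and $B\alpha\ge1/\|A\|$. Hence $r_*\le\varrho\|A\|/((1-s)\|a_i\|)=O(\varrho)$.

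With fresh samples, the order of (6) for phase retrieval is $3/2$ [7]. The last theorem shows that a one-step estimate valid for all starting points on one sample cannot reach this value.

**Theorem 5.** *Let $\eta=0$, $m/p\to\delta\in(\delta_*,\infty)$ and $t=m^{-a}$, where $0<a<3/4$. For every $\varepsilon>0$ there are $c,C>0$ such that, for large $m$, the following holds with probability at least $1-\varepsilon$. There is $x_0$ with $\|x_0-x^*\|\le Ct^{3/2}$ for which method (6) gives*

$$\mu_0\le Ct^{3/2},\qquad\mu_1\ge c\,t^2(\ln m)^{-3/2}.$$

*Consequently, the exponent $4/3$ in (18) cannot be increased.*

**Proof.** We work on the event of Lemma 5 and discard further events whose probability tends to zero. Let $t'=\kappa t^{4/3}$, where the constant $\kappa$ is chosen below, and put

$$V=\{i:|z_i|\le t\},\quad V_1=\{j:-t\le z_j<-t/2\},\quad U=\{i:-t'\le z_i<0\}.$$

Then $|V|\asymp|V_1|\asymp tm$, $|U|\asymp t'm\to\infty$ and $|U|\le t'm$. Write $a_i=z_ix^*+\tilde a_i$. The vectors $\tilde a_i$ are standard Gaussian in $(x^*)^\perp$ and independent of $z$. Define

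$$h=\sum_{i\in U}\tilde a_i,\qquad T=\{j\in V_1:\tilde a_j^Th>0\}.$$

We have $\|h\|\asymp\sqrt{t'}\,m$. Conditioning on $z$ and $h$, the law of large numbers gives

$$\sum_{j\in T}\tilde a_j^Th\ge c\,tm\|h\|.\tag{22}$$

*The starting point.* Let $e_0\perp x^*$ be the vector of least norm with $\tilde a_j^Te_0=2t$ on $T$ and $\tilde a_j^Te_0=0$ on $V\setminus T$. Since $|V|=o(p)$, (F1) gives $\|e_0\|\le Ct^{3/2}$. Given $z$, the rows outside $V$ are independent of $e_0$. So they satisfy $|a_j^Te_0|\le2\sqrt{\ln m}\,\|e_0\|<t$. Hence $x_0=x^*+e_0$ has $W(x_0)=T$ and $\mu_0\le Ct^{3/2}$.

*The step.* The vector $w=w^0$ equals $(1-s)|z_j|$ on $T$ and vanishes elsewhere, so $\|w\|\le Ct^{3/2}\sqrt m$. The entries of $D=D_0$ equal $1$ on $T$ and $s$ on $U$. Apply Lemma 2 with the set $V$, and write $u=u^1$ and

$$A_VM_V^{-1}A_V^T=\beta I+\Delta,\qquad\|\Delta\|\le C\omega(t).$$

On $V$ we have $u=(\beta I+\Delta)f$ and $f=w-D^2u$. These relations give

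$$(1+\beta s^2)u_U=(\Delta f)_U,\qquad f=\frac{w_V}{1+\beta}+O(\omega(t)\|w\|).$$

It follows that

$$\|u_U\|\le Ct^2\sqrt{m\ln m},\tag{23}$$

and, since $U$ and $T$ are disjoint,

$$(1+\beta)(1+\beta s^2)\sum_{i\in U}u_i=\Big(\sum_{i\in U}a_i\Big)^TM_V^{-1}\Big(\sum_{j\in T}w_ja_j\Big)+O\big(\sqrt{|U|}\,\omega(t)^2\|w\|\big).\tag{24}$$

The remainder is $o(t^2\|h\|)$. The second vector in the bilinear form has norm at most $Ct^{3/2}m$. The components of the two vectors along $x^*$ are $O(t'^2m)$ and $O(t^3m)$. Since $\|M_V^{-1}\|\le\Lambda/m$, removing these components changes the form by $o(t^2\|h\|)$.

Decompose $\sum_{j\in T}w_j\tilde a_j=\lambda h+h'$ with $h'\perp h$. By (22), $\lambda\ge ct^2m/\|h\|$. Since $\|M_V\|\le\Lambda m$,

$$\lambda\,h^TM_V^{-1}h\ge ct^2\|h\|.$$

Given $z$ and the rows in $V$, the law of $M_V$ is invariant under orthogonal maps fixing $x^*$ and $h$. So the projection of $M_V^{-1}h$ onto $\{x^*,h\}^\perp$ has a uniformly distributed direction. Consequently $h^TM_V^{-1}h'$ is $O(t^{3/2}\|h\|/\sqrt p)$ in probability. This is $o(t^2\|h\|)$, because $tp\to\infty$. Thus (24) gives

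$$\sum_{i\in U}u_i\ge c_1t^2\sqrt{t'}\,m,$$

where $c_1$ does not depend on $\kappa$.

*Counting the new wrong rows.* The rows of $U$ with $u_i\le t'$ contribute at most $t'^2m=\kappa^{3/2}t^2\sqrt{t'}\,m$ to this sum. Choose $\kappa^{3/2}=c_1/2$. The remaining rows of $U$ belong to $W(x_1)$ and contribute at least $\frac12c_1t^2\sqrt{t'}\,m$. By (23) and the Cauchy–Schwarz inequality, there are at least $ct'm/\ln m$ of them. Lemma 1 now gives $\mu_1\ge c(t'/\ln m)^{3/2}$, as required. □

## 6. Conclusions

For two-slope regression with Gaussian data and $m/p$ bounded below by a number greater than $\delta_*$, the Gauss-Newton-Secant and Gauss-Newton methods are superlinear on a ball whose radius does not depend on the size of the problem. The reason is that wrong rows decouple into scalar iterations, which terminate when $1+s\beta>0$. For $s<0$, this inequality corresponds to $m>2p$, and spurious minimizers approach the solution when the limiting ratio $m/p$ lies between $1$ and $2$.

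The results have several limits. They concern row-wise divided differences, and the order $(4/3)^{1/\ell}$ for method (5) is not claimed to be optimal. For noisy data, we bound the distance to $x^*$ but do not prove convergence to a minimizer. Theorem 5 concerns one step, and gives no lower bound on the total number of iterations. The critical ratio $m/p\to2$ for $s\le0$ is not treated.
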